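\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par}
\begin{document}

\title{Generative Rate-Distortion-Perception on Riemannian Manifolds:
Exact Rate and Curvature Expansion to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative receiver samples its output from the conditional law of the source
given the message. The least rate that keeps this output within geodesic
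distance $r$ of the source, except with probability $\epsilon$, is the generative
rate-distortion-perception (GRDP) function of Wu et al. They determined its limit
$R(r)$ as $\epsilon\downarrow0$ for uniform sources on homogeneous manifolds, and
bounded it in other cases. We treat every closed Riemannian manifold of dimension
$d\ge2$. We first show that their covering upper bound is exact for every source
density and every radius. Our main result evaluates this rate to all orders as
$r\downarrow0$. For a smooth positive density,
\[
R(r)\sim h(X)-\log\bigl(\kappa_d(r/2)^d\bigr)+\sum_{k\ge1}(r/2)^{2k}\,\E[a_k(X)],
\]
where $\kappa_d$ is the volume of the Euclidean unit ball and the $a_k$ are local
invariants of the metric that do not depend on the source. We give $a_1$ and $a_2$
in closed form. The proof solves a weighted isodiametric problem at small
diameter. Coding with geodesic balls is optimal through order $r^4$, and at order
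$r^6$ it loses an explicit multiple of the mean square of the trace-free symmetric
part of $\nabla\Ric$. Finally, for continuous densities we determine the GRDP
function up to $o(1)$ as $r\downarrow0$, uniformly in $\epsilon\in(0,1)$.
\end{abstract}

\section{Introduction}
In generative communication, a message is not decoded into one fixed
reconstruction. The receiver holds a model of the source, conditions it on the
message, and draws a sample. When the data lie on a manifold, the error of that
sample can be measured by geodesic distance. This paper asks \textbf{exactly how
the rate needed to keep the sample close to the source depends on the source
density and on the geometry of the manifold}.

Rate-distortion-perception theory \cite{blau} adds a distributional constraint to
lossy compression, and Salehkalaibar et al.\ \cite{saleh} imposed that constraint
conditionally on the message. Wu et al.\ \cite{wu} carried this model to compact
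Riemannian manifolds, with a distortion radius $r$ and a failure probability
$\epsilon$. They proved a coding theorem for the resulting generative
rate-distortion-perception (GRDP) function, and bounded its high-reliability
limit by
\begin{equation}\label{eq:old}
-\log\beta_r\le R(r)\le\min_\alpha\E[-\log\alpha(X)].
\end{equation}
Here $\beta_r$ is the largest source probability of a set of diameter at most $r$,
and $\alpha(x)$ is the probability that a random such set covers $x$. Their main
exact result \cite[Theorem 4]{wu} is that the two sides agree when the manifold is
homogeneous and the source is uniform.

Covering formulas like the right side of \eqref{eq:old} have a long history. They
describe $\varepsilon$-entropy \cite{posner,mceliece}, compression with guaranteed
distortion \cite{kostina}, and K\"orner's graph entropy \cite{korner}, which has a
duality theory \cite{cklms} and an extension to graphons \cite{harangi}. A separate
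line of work studies high resolution. It gives the asymptotic tightness of the
Shannon lower bound in Euclidean space \cite{linder}, as well as rate-distortion
bounds \cite{riegler} and leading-order quantization errors \cite{iacobelli} on
manifolds. We know of no earlier result that determines even the first curvature
correction to $R(r)$ on a general manifold.

Two obstacles stand in the way. First, the lower bound in \eqref{eq:old} sees only
the most favorable region of the manifold, whereas the rate is an average over all
regions. Second, a sharp converse must control every set of diameter $r$. Balls are
the largest such sets in Euclidean, spherical and hyperbolic space \cite{bs}, but we
will see that this can fail at all small diameters, even on a homogeneous manifold.

We overcome both obstacles on every closed manifold of dimension $d\ge2$. Our
contributions are the following.
\begin{itemize}
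\item Theorem~\ref{thm:exact} shows that the upper bound in \eqref{eq:old} is exact
for every density and every radius, and gives a matching dual formula. It combines
the converse of \cite{wu} with the classical duality for graph entropy, and it is
the starting point for the rest of the paper.
\item Theorem~\ref{thm:main}, our main result, expands $R(r)$ to all orders in $r$
for smooth positive densities. Apart from its entropy, the source enters only
through averages of local invariants of the metric. The converse holds uniformly
over all densities of finite entropy. Its geometric basis is
Proposition~\ref{prop:iso}, which identifies the sets of largest weighted volume
among those of a given small diameter.
\item Theorem~\ref{thm:balls} computes, for positive $C^4$ densities, the loss at
order $r^6$ from coding with geodesic balls of radius $r/2$.
\item Theorem~\ref{thm:eps} leaves the high-reliability limit. For continuous
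densities it gives the GRDP function up to $o(1)$ as $r\downarrow0$, at every failure
probability in $(0,1)$.
\end{itemize}

Section II fixes the model. Section III states the results and outlines their
proofs. Section IV treats homogeneous manifolds and surfaces, and Section V
concludes. Full proofs are in the appendices.

\section{Problem Statement}
\subsection{Geometric Source Model}
Throughout, $(\M,g)$ is a smooth, connected, closed (compact, without boundary)
Riemannian manifold of dimension $d\ge2$. Logarithms are natural, and
\[
\rho:=r/2 .
\]
We use the following notation.
\begin{itemize}
\item \textbf{Distance and volume.} The geodesic distance is $d_g$, the volume measure
is $V_g$, and $B_\rho(p)$ is the closed geodesic ball.
\item \textbf{Curvature.} $\Rm$, $\Ric$ and $S$ are the Riemann, Ricci and scalar
curvatures, and $\Delta=\operatorname{div}\nabla$. The squared norm of a tensor is
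the sum of the squares of all its components in an orthonormal frame.
\item \textbf{Admissible regions.} $\mathcal K_r$ is the family of nonempty closed
sets of diameter at most $r$. It is compact in the Hausdorff metric. For a
probability measure $\mu$, put $\beta_r(\mu):=\max_{A\in\mathcal K_r}\mu(A)$. The
maximum exists because $A\mapsto\mu(A)$ is upper semicontinuous.
\item \textbf{Euclidean objects.} $\B\subset\mathbb R^d$ is the closed unit ball and
$\kappa_d$ is its volume. Its boundary $\Sp$ has area measure $\mathrm d\theta$,
uniform probability measure $\omega$, and angular distance $\angle$.
\end{itemize}
The source $X$ has law $P$, density $f$ with respect to $V_g$, and differential
entropy $h(X)=-\int f\log f\dd V_g$.

We rely on two classical geometric facts. The first is the Euclidean isodiametric
inequality: a compact subset of $\mathbb R^d$ of diameter at most $2$ has volume at
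most $\kappa_d$, with equality only for a unit ball (see \cite{mpp}). The second is
due to Gray \cite{gray}. In normal coordinates at $p$, the volume density is
\begin{equation}\label{eq:density}
1-\tfrac16\Ric(x,x)-\tfrac1{12}(\nabla_x\Ric)(x,x)+O(|x|^4),
\end{equation}
and $V_g(B_\rho(p))=\kappa_d\rho^d\bigl(1+v_1\rho^2+v_2\rho^4+O(\rho^6)\bigr)$, where
\begin{equation}\label{eq:gray}
v_1=-\frac{S}{6(d+2)},\qquad
v_2=\frac{-3|\Rm|^2+8|\Ric|^2+5S^2-18\Delta S}{360(d+2)(d+4)}.
\end{equation}

\subsection{Communication Model and Problem Definition}
An encoder produces a representation $U$ of $X$. The receiver draws $\hat X$ from the
posterior $Q_U:=P_{X|U}$, independently of $X$ given $U$. The failure probability
$\Pr\{d_g(X,\hat X)\ge r\}$ is then $\E[\delta_r(Q_U)]$, where
\[
\delta_r(Q):=(Q\otimes Q)\{(x,y):d_g(x,y)\ge r\}.
\]

\begin{definition}[GRDP function \cite{wu}]
For $r>0$ and $0\le\epsilon<1$,
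\[
R(r,\epsilon):=\inf\{I(X;U):\E[\delta_r(Q_U)]\le\epsilon\},\qquad
R(r):=\lim_{\epsilon\downarrow0}R(r,\epsilon).
\]
\end{definition}

By \cite[Theorem 1]{wu}, for $0<\epsilon<1$ this is the least asymptotic rate of block
codes without common randomness that preserve the conditional source law and have
average per-symbol failure probability at most $\epsilon$. That theorem gives our
results their operational meaning, but our proofs do not use it.

We will use the standard relations
\begin{equation}\label{eq:golden}
I(X;U)=\E[D(Q_U\|\mu)]-D(P\|\mu),\qquad I(X;U)\le\E[D(P_{U|X}\|\nu)],
\end{equation}
valid for probability measures $\mu$ and $\nu$ with $D(P\|\mu)<\infty$. We also use
the fact that $Q(A)=1$ implies $D(Q\|\mu)\ge-\log\mu(A)$.

\section{Main Results}
We begin by closing the gap in \eqref{eq:old}. For a probability measure $\nu$ on
$\mathcal K_r$, let $\alpha_\nu(x):=\nu\{A:x\in A\}$.

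\begin{theorem}[Exact Rate]\label{thm:exact}
For every source density and every $r>0$,
\begin{equation}\label{eq:exact}
R(r)=R(r,0)=\min_\nu\E[-\log\alpha_\nu(X)]
=\max_\mu\bigl\{-\log\beta_r(\mu)-D(P\|\mu)\bigr\},
\end{equation}
where $\mu$ ranges over the probability measures on $\M$ with $D(P\|\mu)<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}. We run the converse of \cite{wu} with an arbitrary
reference measure $\mu$ in place of $P$. As in \cite{cklms}, the best choice is
proportional to $P/\alpha_\nu$ for an optimal $\nu$.
\end{proof}

Each $\alpha_\nu$ is allowed in \eqref{eq:old} by \cite[Proposition 2]{wu}, so the upper
bound there is always tight. The lower bound there is the choice $\mu=P$.

To evaluate \eqref{eq:exact}, we look for a measure $\mu$ under which the best region
near each point has almost the same mass. This requires us to know the best regions.

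\begin{definition}[Weight]
A weight is a smooth function $(\rho,x)\mapsto W_\rho(x)>0$ on $\mathbb R\times\M$ with
$W_0\equiv1$ and $W_{-\rho}=W_\rho$.
\end{definition}

\begin{proposition}[Isodiametric Regions]\label{prop:iso}
For every weight $W$ there are $\rho_0>0$ and sets $K_\rho(p)$, for $p\in\M$ and
$0<\rho<\rho_0$, with the following properties.
\begin{enumerate}
\item[(i)] $K_\rho(p)=\{\exp_p(\rho\,\Phi_{p,\rho}(y)):|y|\le1\}$, where $\Phi_{p,\rho}$ is a
diffeomorphism of $T_p\M$. The vector $\Phi_{p,\rho}(y)$ is jointly smooth in $(\rho,p,y)$
for $|\rho|<\rho_0$, and it equals $y$ if $\rho=0$ or $|y|\ge2$.
\item[(ii)] The function
\[
F_W(\rho,p):=\frac1{\kappa_d\rho^d}\int_{K_\rho(p)}W_\rho\dd V_g
\]
extends smoothly to $(-\rho_0,\rho_0)\times\M$, is even in $\rho$, and equals $1$ at $\rho=0$.
\item[(iii)] Each $K_\rho(p)$ has diameter $2\rho$. Every maximizer of
$\int_AW_\rho\dd V_g$ over $A\in\mathcal K_{2\rho}$ equals $K_\rho(p)$ for some $p$.
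\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:iso}. The plan of building a family of perturbed balls indexed by
$\M$ comes from the small-volume isoperimetric problem \cite{ye,nardulli}. We
parametrize bodies of constant width by odd functions on the sphere, adapting the
classical hedgehog construction (see \cite{mr} for constant curvature). Criticality
then becomes an elliptic equation. A spherical-harmonic argument in the spirit of
Fuglede \cite{fuglede}, combined with a transport estimate, shows that no other set can
be a maximizer.
\end{proof}

We can now state the main result.

\begin{theorem}[Expansion to All Orders]\label{thm:main}
There are smooth functions $a_1,a_2,\ldots$ on $\M$, determined by $g$ and preserved by
local isometries, such that the following holds for every integer $N\ge0$. Put
\[
\mathcal R_N(r):=h(X)-\log(\kappa_d\rho^d)+\sum_{k=1}^N\rho^{2k}\,\E[a_k(X)].
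\]
\begin{enumerate}
\item[(a)] There are $C_N,r_N>0$, depending only on $(\M,g)$ and $N$, such that
$R(r)\ge\mathcal R_N(r)-C_Nr^{2N+2}$ for all $0<r<r_N$ and all densities of finite entropy.
\item[(b)] If $f$ is positive and of class $C^{N+1}$, then
\[
R(r)=\mathcal R_N(r)+O(r^{2N+2})\qquad\text{as }r\downarrow0.
\]
\end{enumerate}
The first two coefficients are
\begin{equation}\label{eq:a12}
a_1=\frac{S}{6(d+2)},\qquad
a_2=\frac{3|\Rm|^2-8|\Ric|^2}{360(d+2)(d+4)}
+\frac{5S^2-6(d+7)\Delta S}{180(d+2)^2(d+4)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. We choose the $a_k$ recursively so that the weight
$W_\rho=\exp\sum_{k\le N}\rho^{2k}a_k$ has $F_W=1+O(\rho^{2N+2})$. The measure
$\mu\propto W_\rho V_g$ gives the converse. For achievability we use the regions
$K_\rho(p)$, and find the law of $p$ by an approximate deconvolution of $f$.
\end{proof}

\begin{remark}[Gap to the earlier converse]
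Let $f$ be smooth and positive. Proposition~\ref{prop:iso} with $W\equiv1$ bounds
$\beta_r(P)$ from above, and a ball around a mode bounds it from below. Together they
give $\beta_r(P)\sim\kappa_d\rho^d\max f$. The gap $R(r)+\log\beta_r(P)$ in \eqref{eq:old}
therefore tends to $h(X)+\log\max f$, which is positive unless $f$ is uniform. For uniform
$f$, the gap is $\rho^2(\E[a_1(X)]-\min a_1)+O(\rho^4)$, because
$F_W=1-\rho^2a_1+O(\rho^4)$ when $W\equiv1$. This is positive for small $r$ unless $S$ is
constant.
\end{remark}

\begin{remark}[Cost of halving the radius]
For positive $f\in C^2$,
\[
R(r/2)-R(r)=d\log2-\frac{\E[S(X)]}{32(d+2)}\,r^2+O(r^4).
\]
For the uniform sphere, \cite{wu} found that halving the radius costs less than $d$ bits.
At small radii this remains true when $\E[S(X)]>0$, and it is false when $\E[S(X)]<0$.
\end{remark}

A natural scheme is to describe $X$ to accuracy $r/2$ with a classical code and then
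sample from the posterior. Its rate is the Shannon function
\[
R_{\rm Sh}(\rho):=\inf\{I(X;Y):Y\in\M,\ d_g(X,Y)\le\rho\text{ a.s.}\}.
\]
To measure its loss, let $T$ be the symmetric $3$-tensor defined by
\begin{equation}\label{eq:T}
T(x,x,x)=(\nabla_x\Ric)(x,x)-\frac{2}{d+2}|x|^2\langle\nabla S,x\rangle .
\end{equation}
By the contracted Bianchi identity, $(\nabla_x\Ric)(x,x)$ has Euclidean Laplacian
$4\langle\nabla S,x\rangle$ in $x$, as does the subtracted term. So $T$ is the trace-free
symmetric part of $\nabla\Ric$.

\begin{theorem}[Loss from Geodesic Balls]\label{thm:balls}
If $f$ is positive and of class $C^4$, then as $\rho\downarrow0$,
\[
R_{\rm Sh}(\rho)-R(2\rho)=\frac{\E\bigl[|T|^2(X)\bigr]}{96(d+2)^2(d+4)}\,\rho^6+O(\rho^8).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:balls}.
\end{proof}

Our last result allows any failure probability.

\begin{theorem}[Positive Failure Probability]\label{thm:eps}
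Let $f$ be continuous. For $0<\epsilon<1$, let $w:=\min(f,\ell)$, where the level $\ell$ is
fixed by $\int w\dd V_g=\epsilon$. Then as $r\downarrow0$, uniformly in $\epsilon$,
\begin{equation}\label{eq:eps}
R(r,\epsilon)=h(X)-(1-\epsilon)\log(\kappa_d\rho^d)+\int w\log\frac w\epsilon\dd V_g+o(1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:eps}. The encoder erases the part of the density below $\ell$, a
water-filling rule familiar from Erokhin's solution for discrete sources \cite{erokhin}.
The converse shows that a posterior with an intermediate failure probability is
asymptotically no better than time sharing between erasure and success.
\end{proof}

\section{Special Cases}
\subsection{Homogeneous Manifolds}
The formula of \cite[Theorem 4]{wu} extends to nonuniform sources as follows.

\begin{corollary}
Let $\M$ be homogeneous, with uniform law $P_0$. If $f$ is smooth and positive, then for
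every $n$,
\[
R(r)=-\log\beta_r(P_0)-D(P\|P_0)+O(r^n).
\]
On the unit sphere this reads $R(r)=h(X)-\log V_g(B_{r/2})+O(r^n)$.
\end{corollary}
\begin{proof}
Each $a_k$ is constant, so the measure $\mu$ in Step B of Appendix~\ref{app:main} is $P_0$.
That step places $-\log\beta_r(P_0)-D(P\|P_0)$ between $\mathcal R_N(r)-C_Nr^{2N+2}$ and
$R(r)$. Now apply Theorem~\ref{thm:main}(b). On the sphere,
$\beta_r(P_0)=P_0(B_{r/2})$ for $r<\pi$ by \cite{bs}.
\end{proof}

Homogeneity does not make balls optimal. Give $SU(2)$ a left-invariant orthonormal frame
with $[e_2,e_3]=5e_1$, $[e_3,e_1]=4e_2$ and $[e_1,e_2]=3e_3$. The standard formulas
\cite{milnor} give $\Ric=\operatorname{diag}(12,6,4)$, and
$\nabla_xx=(-x_2x_3,\,2x_1x_3,\,-x_1x_2)$ for a left-invariant field $x$. Hence
$T(x,x,x)=-2\Ric(\nabla_xx,x)=8x_1x_2x_3$ and $|T|^2=32/3$. For every positive $C^4$
density, Theorem~\ref{thm:balls} gives
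\[
R_{\rm Sh}(\rho)-R(2\rho)=\frac{\rho^6}{1575}+O(\rho^8).
\]

\subsection{Closed Surfaces}
On a surface with a uniform source, the first correction depends only on area and topology.

\begin{corollary}
Let $\M$ be a closed surface of area $V$ and Euler characteristic $\chi$, and let $X$ be
uniform. Then
\[
R(r)=\log\frac{4V}{\pi r^2}+\frac{\pi\chi}{24V}\,r^2
+\frac{r^4}{92160\,V}\int S^2\dd V_g+O(r^6).
\]
\end{corollary}
\begin{proof}
Here $|\Rm|^2=S^2$ and $|\Ric|^2=S^2/2$. So $a_1=S/24$, and $a_2$ is $S^2/5760$ plus a
multiple of $\Delta S$. Integrate, using $\int S\dd V_g=4\pi\chi$.
\end{proof}

\section{Conclusion}
On a closed manifold, the high-reliability GRDP function of any source density is given
exactly by a covering formula. For smooth positive densities we evaluated it to all orders
in the radius. The source contributes its entropy, and the geometry contributes local
invariants averaged over the source. Geodesic balls account for the terms through $r^4$,
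but in general not for the next one. The series is asymptotic, and we make no claim that it
converges. For a fixed positive failure probability we obtained the logarithmic and
constant terms for continuous densities, and the further terms remain open.

\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Steps A and B follow the arguments of \cite{wu}, with a general reference measure in Step B.

\step{Step A: Achievability}
Let $(A_z)$ be a family in $\mathcal K_r$ with $\{(x,z):x\in A_z\}$ measurable. Let $\nu$ be a
law for $z$, put $\alpha(x)=\nu\{z:x\in A_z\}$, and suppose $\E[-\log\alpha(X)]<\infty$.
Given $X=x$, draw $U$ from $\nu$ conditioned on $\{z:x\in A_z\}$. The posterior $Q_z$ is
proportional to $\mathbf 1_{A_z}P/\alpha$. It is absolutely continuous, and distance spheres
have zero volume, so $\delta_r(Q_z)=0$. By \eqref{eq:golden},
\begin{equation}\label{eq:upper}
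R(r)\le R(r,0)\le I(X;U)\le\E[-\log\alpha(X)].
\end{equation}

\step{Step B: Converse}
Fix $\mu$ with $D(P\|\mu)<\infty$, and let $\psi(t)=\inf\{D(Q\|\mu):\delta_r(Q)\le t\}$.
Suppose $\delta_r(Q_n)\to0$, and let $Q$ be a weak subsequential limit. The open set
$\{d_g>r\}$ is $Q\otimes Q$-null, so the support of $Q$ belongs to $\mathcal K_r$. Thus
$D(Q\|\mu)\ge-\log\beta_r(\mu)$. Weak compactness and lower semicontinuity of relative entropy
give $\lim_{t\downarrow0}\psi(t)\ge-\log\beta_r(\mu)$.

If $\E[\delta_r(Q_U)]\le\epsilon$, then $\delta_r(Q_U)\le\sqrt\epsilon$ with probability at
least $1-\sqrt\epsilon$. So \eqref{eq:golden} yields
$R(r,\epsilon)\ge(1-\sqrt\epsilon)\psi(\sqrt\epsilon)-D(P\|\mu)$, and hence
\begin{equation}\label{eq:lower}
R(r)\ge-\log\beta_r(\mu)-D(P\|\mu).
\end{equation}

\step{Step C: The bounds meet}
The set $\{A\in\mathcal K_r:x\in A\}$ is closed, so $\nu\mapsto\alpha_\nu(x)$ is weakly upper
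semicontinuous. By Fatou's lemma, $\E[-\log\alpha_\nu(X)]$ is lower semicontinuous in $\nu$, and
therefore has a minimizer. The minimum is finite, because finitely many members of
$\mathcal K_r$ cover $\M$. Let $\alpha$ be the coverage function of a minimizer.

Mixing the minimizer with a point mass at $A\in\mathcal K_r$ shows that
\[
\E\Bigl[\frac1t\log\Bigl(1-t+t\,\frac{\mathbf 1_A(X)}{\alpha(X)}\Bigr)\Bigr]\le0,
\qquad 0<t\le\tfrac12 .
\]
The integrand is at least $-2$, so Fatou's lemma gives $\int_A\alpha^{-1}\dd P\le1$. By the
finite cover, $Z:=\int\alpha^{-1}\dd P<\infty$. The measure $\mu=P/(Z\alpha)$ satisfies
$\beta_r(\mu)\le1/Z$ and $D(P\|\mu)=\log Z+\E[\log\alpha(X)]$. For this $\mu$, the right side of
\eqref{eq:lower} is at least $\E[-\log\alpha(X)]$. Together with \eqref{eq:upper}, this proves
\eqref{eq:exact}.

\section{Proof of Proposition~\ref{prop:iso}}\label{app:iso}
We need a known consequence of the Benamou--Brenier formula \cite{bb,peyre}.

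\begin{lemma}\label{lem:transport}
Let $\sigma_0,\sigma_1\ge c>0$ be bounded probability densities on $(\Sp,\omega)$, and let
$\sum_{k\ge1}b_k$ be the spherical-harmonic expansion of $\sigma_1-\sigma_0$. There is a
coupling $(\theta,\theta')$ of the two laws with
\[
\E[\angle(\theta,\theta')^2]\le\frac1c\sum_{k\ge1}\frac{\|b_k\|_{L^2(\omega)}^2}{k(k+d-2)}.
\]
\end{lemma}
\begin{proof}
For smooth densities, solve $-\Delta_{\Sp}\psi=\sigma_1-\sigma_0$ and put
$\sigma_t=(1-t)\sigma_0+t\sigma_1$. The flow of $\nabla\psi/\sigma_t$ carries $\sigma_0$ to
$\sigma_t$. Its mean squared displacement at time $1$ is at most
$\int_0^1\!\int|\nabla\psi|^2\sigma_t^{-1}\dd\omega\dd t\le c^{-1}\int|\nabla\psi|^2\dd\omega$,
which is the stated bound. In general, smooth both densities by the heat flow. This preserves
the lower bound $c$ and does not increase the sum. Then take a weak limit of the couplings.
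\end{proof}

\step{Step A: Rescaling}
Let $e:\mathbb R^d\to T_p\M$ be an orthonormal frame, and let $\rho$ be small, of either sign
or zero. For $|x|<10$, put $\iota(x)=\exp_p(\rho\,ex)$. Let $\hat g(x)$ be the matrix of $g$ in
the normal coordinates given by $e$, evaluated at $\rho x$. Then $\iota^*g=\rho^2\hat g$. Put
\[
J=\sqrt{\det\hat g},\qquad m=(W_\rho\circ\iota)\,J .
\]
These objects are smooth in $(\rho,e,x)$. At $\rho=0$ we have $\hat g=I$ and $J=m=1$.

Take $10|\rho|$ below the convexity radius of $\M$. Then $\hat g$-geodesics in the chart are
minimizing. The $\hat g$-distance $\hat d(x,y)$ is smooth in $(\rho,e,x,y)$ for $x\ne y$, and
$\hat d(0,x)=|x|$. The frame bundle is compact, so all estimates below are uniform in $e$.

\step{Step B: Bodies of constant width}
For a small odd function $\varphi\in C^{3,1/2}(\Sp)$, define
\[
z(\theta)=\varphi(\theta)\theta+\nabla\varphi(\theta),\qquad
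\xi(\theta)=\frac{\hat g(z)^{-1}\theta}{\sqrt{\theta\cdot\hat g(z)^{-1}\theta}},\qquad
\Psi(\theta,t)=\exp^{\hat g}_{z(\theta)}\bigl(t\,\xi(\theta)\bigr),
\]
where derivatives of $\varphi$ are taken on $\Sp$. The map $z$ is even, and the $\hat g$-unit
vector $\xi$ is odd. The differential of $z$ is $\nabla^2\varphi+\varphi I$, with values in
$\theta^\perp$, so $\hat g(\xi,\partial_\theta z)=0$. Along a family of unit-speed geodesics,
$\hat g(\partial_t\Psi,\partial_\theta\Psi)$ does not depend on $t$. Therefore
\begin{equation}\label{eq:width}
\Psi(-\theta,t)=\Psi(\theta,-t),\qquad \hat g(\partial_t\Psi,\partial_\theta\Psi)=0 .
\end{equation}

If $\varphi=0$, then $\Psi(\theta,t)=t\theta$ for every $\rho$. Fix a smooth cutoff $\zeta$
supported in $(\frac14,2)$ and equal to $1$ on $[\frac12,\frac32]$, and set
\[
\Phi(t\theta)=t\theta+\zeta(t)\bigl(\Psi(\theta,t)-t\theta\bigr)\quad(t\ge0),
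\qquad K=\Phi(\B).
\]
For small $\varphi$, the map $\Phi$ is a diffeomorphism of $\mathbb R^d$ that is $C^1$-close to
the identity.

We claim that $K$ has $\hat d$-diameter $2$. Its diameter $D$ is at least $2$ by
\eqref{eq:width}, and is less than $\frac52$ for small $\varphi$. Let $x,y\in K$ realize it. Since
$x$ maximizes $\hat d(y,\cdot)$ on $K$, it is a boundary point $\Psi(\theta,1)$, and the gradient
of $\hat d(y,\cdot)$ at $x$ is the outward unit normal. By \eqref{eq:width} this normal is
$\partial_t\Psi(\theta,1)$. Thus $y=\Psi(\theta,1-D)=\Phi(-(D-1)\theta)$, and $y\in K$ forces
$D\le2$.

\step{Step C: The critical body}
For $\lambda\in\mathbb R^d$ and $t\in[\frac12,\frac32]$, let
\[
j(\theta,t)=t^{d-1}\det D\Phi(t\theta)\,
\bigl[m(x)+(\lambda\cdot x)J(x)\bigr]_{x=\Phi(t\theta)} .
\]
We solve
\begin{equation}\label{eq:system}
\mathcal F(\varphi,\lambda):=\Bigl(j(\theta,1)-j(-\theta,1),\ \int_Kx\,J\dd x\Bigr)=0 .
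\end{equation}
Both components are built from smooth functions of the $2$-jet of $\varphi$ and the parameters.
So $\mathcal F$ is a smooth map from a neighborhood of $0$ in
$C^{3,1/2}_{\rm odd}\times\mathbb R^d$ to $C^{1,1/2}_{\rm odd}\times\mathbb R^d$, and it depends
smoothly on $(\rho,e)$.

At $\rho=0$ we have $\Psi=z+t\theta$ and
$j(\theta,1)=(1+\lambda\cdot\Psi)\det(I+\nabla^2\varphi+\varphi I)$. Hence $\mathcal F(0,0)=0$
there, with derivative
\begin{equation}\label{eq:linear}
(\varphi,\lambda)\mapsto
\Bigl(2\mathcal L\varphi+2\lambda\cdot\theta,\ \int_{\Sp}\varphi\,\theta\dd\theta\Bigr),
\qquad\mathcal L:=\Delta_{\Sp}+d-1 .
\end{equation}
The kernel of $\mathcal L$ consists of the linear functions, and by Schauder theory its range is
their $L^2$-orthogonal complement. So \eqref{eq:linear} is an isomorphism.

The implicit function theorem now gives a ball $\mathcal N$ about $0$ in which, for small
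$|\rho|$, \eqref{eq:system} has a unique solution $(\varphi_{e,\rho},\lambda_{e,\rho})$. This
solution is smooth in $(\rho,e)$ and vanishes at $\rho=0$. We may also assume that
\begin{equation}\label{eq:lip}
\|\varphi-\varphi'\|+|\lambda-\lambda'|
\le C\,\|\mathcal F(\varphi,\lambda)-\mathcal F(\varphi',\lambda')\|
\qquad\text{on }\mathcal N .
\end{equation}

Uniqueness gives $\varphi_{eO,\rho}(\theta)=\varphi_{e,\rho}(O\theta)$ for orthogonal $O$.
Smoothness in $e$ therefore implies joint smoothness in $(\rho,e,\theta)$. It also follows that
$\Phi_{p,\rho}:=e\Phi e^{-1}$ and $K_\rho(p):=\iota(K)$ do not depend on the frame. This proves (i).

The formula $F_W=\kappa_d^{-1}\int_Km\dd x$ extends $F_W$ smoothly and is independent of the
frame. The pairs $(\rho,e)$ and $(-\rho,-e)$ give the same $\iota$, $\hat g$ and $m$, so $F_W$ is
even. This proves (ii). Step B proves the first assertion of (iii).

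\step{Step D: A maximizer is a small graph over a critical body}
From now on $\rho>0$, and $o(1)$ refers to $\rho\downarrow0$, uniformly in all choices. Let $A$
maximize $\int_AW_\rho\dd V_g$ over $\mathcal K_{2\rho}$. By Zorn's lemma, $A$ lies in a member of
$\mathcal K_{2\rho}$ that is maximal under inclusion. It suffices to treat that larger set,
because a closed subset of $K_\rho(p)$ of full measure is all of $K_\rho(p)$. So assume that $A$ is
maximal. Then $A=\bigcap_{a\in A}B_{2\rho}(a)$, and $A$ is geodesically convex.

Let $p$ minimize $\int_Ad_g(p,y)^2\dd V_g(y)$. Comparison with a point of $A$ shows that $p$ is
within $2\rho$ of $A$, so $A\subset B_{4\rho}(p)$. Work in the rescaled chart at $p$. Put
$\hat A=\iota^{-1}(A)$, and let $K,\Phi,\Psi,j$ be those of the solution of \eqref{eq:system}. The
first-order condition for $p$, together with \eqref{eq:system}, gives
\begin{equation}\label{eq:center}
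\int_{\hat A}x\,J\dd x=0=\int_Kx\,J\dd x .
\end{equation}

We claim that $\hat A\to\B$ in the Hausdorff metric. Let $A_\infty$ be any subsequential limit. It
has Euclidean diameter at most $2$, and $\operatorname{vol}(\hat A\setminus A_\infty)\to0$.
Comparison of $A$ with a geodesic ball gives $\operatorname{vol}(\hat A)\ge\kappa_d-o(1)$. By the
Euclidean isodiametric inequality, $A_\infty$ is a unit ball, and then
$\operatorname{vol}(\hat A\,\triangle\,A_\infty)\to0$. By \eqref{eq:center} its center is $0$, which
proves the claim.

Thus $\hat A\subset(1+\eta)\B$ with $\eta=o(1)$. Every point of $(1-\eta)\B$ is within
$\hat d$-distance $2$ of all of $\hat A$, and so belongs to $\hat A$ by maximality. By convexity,
each geodesic $\Psi(\theta,\cdot)$, restricted to $[\frac12,\frac32]$, meets $\hat A$ in an initial
segment. Consequently
\begin{equation}\label{eq:graph}
\hat A=\{\Phi(t\theta):\theta\in\Sp,\ 0\le t\le1+u(\theta)\},\qquad\|u\|_\infty=o(1),
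\end{equation}
for an upper semicontinuous function $u$.

\step{Step E: The diameter constraint}
Let $H=\hat d\bigl(\Psi(\theta,1+s),\Psi(-\theta',1+s')\bigr)$. At $\theta'=\theta$, the relations
\eqref{eq:width} show that $H=2+s+s'$ and that the gradient of $H$ in $\theta'$ vanishes. When
$\rho=s=s'=0$, we have $H=2\cos(\frac12\angle(\theta,\theta'))$, whose Hessian in $\theta'$ at
$\theta$ is $-\frac12I$. By continuity there is $\gamma>0$ such that this Hessian is at least $-I$
whenever $\rho,|s|,|s'|,\angle(\theta,\theta')\le\gamma$. In that range,
\[
H\ge2+s+s'-\tfrac12\angle(\theta,\theta')^2 .
\]
Take $s=u(\theta)$ and $s'=u(-\theta')$, so that $H\le2$. We obtain
\begin{equation}\label{eq:dual}
u(\theta)+u(-\theta')\le\tfrac12\angle(\theta,\theta')^2\qquad\text{for all }\theta,\theta'\in\Sp .
\end{equation}
For $\angle(\theta,\theta')>\gamma$, this holds simply because $\|u\|_\infty=o(1)$.

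\step{Step F: The graph is trivial}
Let $\sigma$ be the probability density on $(\Sp,\omega)$ proportional to $j(\cdot,1)$. It is even by
\eqref{eq:system}, and $\sigma=1+o(1)$ uniformly. Write $\|\cdot\|$ for the norm of
$L^2(\sigma\omega)$, and put $\bar u=\int u\sigma\dd\omega$ and $v=u-\bar u$. The functions
\[
\sigma_\pm(\theta)=\bigl(1+d\cdot v(\pm\theta)\bigr)\sigma(\theta)
\]
are probability densities, and both equal $1+o(1)$ uniformly. Their difference
$b=\sigma_+-\sigma_-$ is odd, and $\int b^2\dd\omega\le(4d^2+o(1))\|v\|^2$.

Subtract the two integrals in \eqref{eq:center} and use \eqref{eq:graph}. This gives
$\int_{\Sp}\int_1^{1+u(\theta)}(\theta+o(1))\dd t\dd\theta=0$. Hence
\[
\int b\,\theta\dd\omega=2d\int u\,\sigma\,\theta\dd\omega=o(1)\|u\| .
\]
So the component of $b$ of degree one has norm $o(1)\|u\|$. All its other components have degree
$k\ge3$, where $k(k+d-2)\ge3(d+1)>3d$. By Lemma~\ref{lem:transport}, there is a coupling of
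$\theta\sim\sigma_+$ and $\theta'\sim\sigma_-$ with
\[
\E[\angle(\theta,\theta')^2]\le\tfrac{4d}3\|v\|^2+o(1)\|u\|^2 .
\]
Both $\theta$ and $-\theta'$ have density $\sigma_+$. Averaging \eqref{eq:dual} over the coupling gives
\[
2\bar u+2d\|v\|^2\le\tfrac{2d}3\|v\|^2+o(1)\|u\|^2 .
\]
Since $\|v\|^2=\|u\|^2-\bar u^2$, this says that
$\bar u\,(1-\frac{2d}3\bar u)\le-(\frac{2d}3-o(1))\|u\|^2$. As $\bar u=o(1)$, we conclude that
\begin{equation}\label{eq:mean}
\bar u\le-\bigl(\tfrac{2d}3-o(1)\bigr)\|u\|^2 .
\end{equation}

Finally, by \eqref{eq:center}, adding $(\lambda\cdot x)J$ to $m$ changes neither the integral over
$\hat A$ nor the integral over $K$. Also $\partial_tj=d-1+o(1)$ for $|t-1|\le\|u\|_\infty$. With
$c=\int_{\Sp}j(\theta,1)\dd\theta>0$, the bound \eqref{eq:mean} therefore gives
\[
\int_{\hat A}m\dd x-\int_Km\dd x=\int_{\Sp}\int_1^{1+u(\theta)}j\dd t\dd\theta
\le c\Bigl[\bar u+\bigl(\tfrac{d-1}2+o(1)\bigr)\|u\|^2\Bigr]
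\le-c\bigl(\tfrac{d+3}6-o(1)\bigr)\|u\|^2 .
\]
The left side is nonnegative, because $A$ is a maximizer and $K_\rho(p)$ is a competitor. For small
$\rho$, it follows that $u=0$ almost everywhere. Upper semicontinuity gives $u\ge0$ everywhere, and
\eqref{eq:dual} with $\theta'=\theta$ then gives $u\equiv0$. Hence $A=K_\rho(p)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\step{Step A: Choice of the weight}
We construct $a_1,a_2,\ldots$ so that $W^{(N)}_\rho:=\exp\sum_{k=1}^N\rho^{2k}a_k$ satisfies
\begin{equation}\label{eq:flat}
F_{W^{(N)}}(\rho,p)=1+O(\rho^{2N+2})\qquad\text{uniformly in }p .
\end{equation}
For $N=0$ this follows from Proposition~\ref{prop:iso}(ii). Suppose it holds for $N-1$. By smoothness
and evenness, there is a smooth function $a_N$ with
\begin{equation}\label{eq:recursion}
F_{W^{(N-1)}}(\rho,p)=1-\rho^{2N}a_N(p)+O(\rho^{2N+2}).
\end{equation}

Fix $p$ and put $c=\exp(\rho^{2N}a_N(p))$. In the rescaled chart,
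$W^{(N)}_\rho\circ\iota=c\,W^{(N-1)}_\rho\circ\iota+O(\rho^{2N+1})$, together with any fixed number of
derivatives in $x$. Let $(\varphi,\lambda)$ solve \eqref{eq:system} for $W^{(N-1)}$. Multiplying $m$
and $\lambda$ by $c$ multiplies $j$ by $c$. So $(\varphi,c\lambda)$ solves \eqref{eq:system} for
$W^{(N)}$ up to an error $O(\rho^{2N+1})$. By \eqref{eq:lip}, it is within $O(\rho^{2N+1})$ of the true
solution. Hence
\[
F_{W^{(N)}}=c\,F_{W^{(N-1)}}+O(\rho^{2N+1})=1+O(\rho^{2N+1}),
\]
and evenness improves this to \eqref{eq:flat}.

The construction at $p$ involves only an arbitrarily small neighborhood of $p$, and the small solution
of \eqref{eq:system} is unique. By induction, each $a_k$ is preserved by local isometries. In Steps B
and C we write $W=W^{(N)}$.

\step{Step B: Converse}
Let $\mu=W_\rho V_g/Z$, where $Z=\int W_\rho\dd V_g$. Proposition~\ref{prop:iso}(iii) gives
$\beta_r(\mu)=\kappa_d\rho^d\max_pF_W(\rho,p)/Z$. Also
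$D(P\|\mu)=\log Z-h(X)-\E[\log W_\rho(X)]$. By \eqref{eq:lower},
\[
R(r)\ge-\log\beta_r(\mu)-D(P\|\mu)=\mathcal R_N(r)-\log\max_pF_W(\rho,p).
\]
The last term does not involve $f$, and it is $O(\rho^{2N+2})$ by \eqref{eq:flat}. This proves (a).

\step{Step C: Achievability}
For a continuous function $q$ on $\M$, define
\[
\mathcal A_\rho q(x):=\frac{W_\rho(x)}{\kappa_d\rho^d}\int_\M\mathbf 1\{x\in K_\rho(p)\}\,q(p)\dd V_g(p).
\]
Only points $p=\exp_x(\rho y)$ with $|y|<2$ contribute. Let $\tau$ be parallel transport from $x$ to $p$
along this geodesic, so that $x=\exp_p(-\rho\,\tau y)$. Then $x\in K_\rho(p)$ if and only if
$|\Theta(y)|\le1$, where
\[
\Theta(y):=-\tau^{-1}\Phi_{p,\rho}^{-1}(-\tau y).
\]
By Proposition~\ref{prop:iso}(i), $\Theta(y)$ is smooth in $(\rho,x,y)$ and equals $y$ if $\rho=0$ or
$|y|\ge2$. For small $\rho$, it is therefore a diffeomorphism of $T_x\M$. Changing variables,
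\[
\mathcal A_\rho q(x)=\int_{|y|\le1}q\bigl(\exp_x(\rho\,\Theta^{-1}(y))\bigr)\,k(\rho,x,y)\dd y,
\]
where $k$ is smooth and $k(0,x,y)=1/\kappa_d$. Taylor's formula in $\rho$ now gives
\begin{equation}\label{eq:taylor}
\mathcal A_\rho q=\sum_{i=0}^{l-1}\rho^iL_iq+O(\rho^l)\qquad\text{uniformly on $\M$, for }q\in C^l .
\end{equation}
Here $L_0$ is the identity, and $L_i$ is a differential operator of order at most $i$ with smooth
coefficients.

Put $n=N+1$, $q_0=f$, and $q_i=-\sum_{l=1}^iL_lq_{i-l}$ for $1\le i<n$. By induction, $q_i\in C^{n-i}$.
Let $q=\sum_{i<n}\rho^iq_i$, which is positive for small $\rho$ because $\min f>0$. Applying
\eqref{eq:taylor} to each $q_i$ with $l=n-i$ gives $\mathcal A_\rho q=f+O(\rho^n)$. So the probability
density $\tilde f:=\mathcal A_\rho q/\int\mathcal A_\rho q\dd V_g$ also equals $f+O(\rho^n)$, and
\begin{equation}\label{eq:chi}
D(f\|\tilde f)\le\int\frac{(f-\tilde f)^2}{\tilde f}\dd V_g=O(\rho^{2N+2}).
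\end{equation}
By Fubini's theorem and \eqref{eq:flat},
\[
\int\mathcal A_\rho q\dd V_g=\int q\,F_W\dd V_g=\bigl(1+O(\rho^{2N+2})\bigr)\int q\dd V_g .
\]

Draw $p$ with density proportional to $q$. The random set $K_\rho(p)\in\mathcal K_r$ has coverage function
\[
\alpha=\frac{\kappa_d\rho^d\,\mathcal A_\rho q}{W_\rho\int q\dd V_g}
=\frac{\kappa_d\rho^d\,\tilde f}{W_\rho}\bigl(1+O(\rho^{2N+2})\bigr).
\]
By \eqref{eq:upper}, $R(r)\le\mathcal R_N(r)+D(f\|\tilde f)+O(\rho^{2N+2})$. Together with
\eqref{eq:chi} and (a), this proves (b).

\step{Step D: Comparison with balls}
For any weight $W_\rho=1+\rho^2w_1+O(\rho^4)$, let
\[
G_W(\rho,p):=\frac1{\kappa_d\rho^d}\int_{B_\rho(p)}W_\rho\dd V_g=\frac1{\kappa_d}\int_\B m\dd x .
\]
Like $F_W$, it is smooth and even in $\rho$. We expand $\mathcal V(\varphi,\rho):=\int_{\Phi(\B)}m\dd x$ at
$\varphi=0$.

Replace $\varphi$ by $s\varphi$ in the construction of $\Psi$. The quantity
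$\hat g(\partial_s\Psi,\partial_t\Psi)$ is constant in $t$, and at $s=t=0$ it equals
$z\cdot\theta=\varphi$. By the Gauss lemma, the Euclidean normal velocity of the boundary at $s=0$ is thus
$\varphi$, for every $\rho$. Moreover, at $\rho=0$ the boundary $\theta+sz(\theta)$ has normal $\theta$, so
\[
\partial_s\mathcal V(s\varphi,0)=\int_{\Sp}\varphi\det\bigl(I+s(\nabla^2\varphi+\varphi I)\bigr)\dd\theta .
\]
Since $\mathcal V$ is smooth, these two facts give, in the $C^{3,1/2}$ norm,
\begin{equation}\label{eq:second}
\mathcal V(\varphi,\rho)-\mathcal V(0,\rho)=\int_{\Sp}\varphi\,m\dd\theta
+\frac12\int_{\Sp}\varphi\,\mathcal L\varphi\dd\theta
+O\bigl(|\rho|\,\|\varphi\|^2+\|\varphi\|^3\bigr).
\end{equation}

By \eqref{eq:density}, the odd part of $J$ is $O(\rho^3)$, and the odd part of $m$ is
$\rho^3m_3+O(\rho^4)$, where
\begin{equation}\label{eq:m3}
m_3(x)=\langle\nabla w_1,x\rangle-\tfrac1{12}(\nabla_x\Ric)(x,x).
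\end{equation}
Hence $\mathcal F(0,0)=O(\rho^3)$, and by \eqref{eq:lip} the solution $(\varphi,\lambda)$ is $O(\rho^3)$. Only
the odd part of $m$ contributes to \eqref{eq:second}, so
\begin{equation}\label{eq:FG}
F_W=G_W+O(\rho^6).
\end{equation}

\step{Step E: The first two coefficients}
By \eqref{eq:FG}, we may use $G$ in place of $F$ in \eqref{eq:recursion} for $N=1,2$. The case $N=1$ gives
$a_1=-v_1$. For a smooth function $\psi$, Taylor's formula in normal coordinates gives
\[
\frac1{\kappa_d\rho^d}\int_{B_\rho(p)}\psi\dd V_g
=\psi+\rho^2\Bigl(v_1\psi+\frac{\Delta\psi}{2(d+2)}\Bigr)+O(\rho^4).
\]
Since $W^{(1)}_\rho=1+\rho^2a_1+\frac12\rho^4a_1^2+O(\rho^6)$, the case $N=2$ gives
\[
-a_2=v_2+v_1a_1+\frac{\Delta a_1}{2(d+2)}+\frac{a_1^2}2 .
\]
Substituting \eqref{eq:gray} yields \eqref{eq:a12}.

\section{Proof of Theorem~\ref{thm:balls}}\label{app:balls}
\step{Step A: Expansion of the Shannon function}
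Run the recursion \eqref{eq:recursion} with $G$ in place of $F$. The region is now fixed, so there is no
equation to solve. We obtain coefficients $a_k'$ and a weight $W'_\rho=\exp\sum_{k\le3}\rho^{2k}a_k'$ with
$G_{W'}=1+O(\rho^8)$.

If $d_g(X,Y)\le\rho$ almost surely, the posterior given $Y$ is supported in $B_\rho(Y)$. Applying
\eqref{eq:golden} with $\mu\propto W'_\rho V_g$ gives the lower bound in
\[
R_{\rm Sh}(\rho)=h(X)-\log(\kappa_d\rho^d)+\sum_{k=1}^3\rho^{2k}\,\E[a_k'(X)]+O(\rho^8).
\]
The upper bound is Step C of Appendix~\ref{app:main}, with $\Phi_{p,\rho}$ the identity and $Y$ the center of
the selected ball.

By \eqref{eq:FG}, $a_1'=a_1$ and $a_2'=a_2$. So $a_3'-a_3$ is the coefficient of $\rho^6$ in $F_W-G_W$ for
$W=W^{(2)}$. In view of Theorem~\ref{thm:main} with $N=3$, it remains to compute this coefficient.

\step{Step B: The sixth-order gain}
Let $Y_3(\theta)=T(\theta,\theta,\theta)$. This is a spherical harmonic of degree $3$, so
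$\mathcal LY_3=-2(d+2)Y_3$. For $W=W^{(2)}$ we have $w_1=S/(6(d+2))$, and \eqref{eq:T} and \eqref{eq:m3} give
$m_3=-Y_3/12$ on $\Sp$.

Write the solution of \eqref{eq:system} as $(\varphi,\lambda)=\rho^3(\varphi_3,\lambda_3)+O(\rho^4)$. By
\eqref{eq:linear}, the terms of order $\rho^3$ in the first equation give
\[
\mathcal L\varphi_3+\lambda_3\cdot\theta=\tfrac1{12}Y_3 .
\]
Hence $\lambda_3=0$, and $\varphi_3$ equals $-Y_3/(24(d+2))$ plus a linear function. The linear function
contributes nothing at order $\rho^6$ in \eqref{eq:second}, which becomes
\[
\kappa_d(F_W-G_W)=\rho^6\Bigl(-\frac1{12}+\frac1{24}\Bigr)\int_{\Sp}\varphi_3Y_3\dd\theta+O(\rho^7)
=\frac{\rho^6}{576(d+2)}\int_{\Sp}Y_3^2\dd\theta+O(\rho^7).
\]
The sixth moments of $\omega$ are sums over pairings of the indices, divided by $d(d+2)(d+4)$. Since $T$ is
trace-free, exactly six pairings contribute to the mean of $Y_3^2$, each giving $|T|^2$. The area of $\Sp$ is
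$d\kappa_d$, so
\[
\int_{\Sp}Y_3^2\dd\theta=\frac{6\kappa_d|T|^2}{(d+2)(d+4)},
\qquad\text{and therefore}\qquad
a_3'-a_3=\frac{|T|^2}{96(d+2)^2(d+4)} .
\]

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}
\begin{lemma}\label{lem:linear}
For each $\Lambda_0>0$ there is a function $\eta(r)$, tending to $0$ as $r\downarrow0$, with the following
property. If $\mu$ and $Q$ are probability measures on $\M$, and $\mu\le\Lambda V_g$ with
$\Lambda\le\Lambda_0$, then
\[
D(Q\|\mu)\ge(1-\delta_r(Q))\,L-\eta(r),\qquad L:=-\log(\Lambda\kappa_d\rho^d).
\]
\end{lemma}
\begin{proof}
Write $c=1-\delta_r(Q)$, so that $c\le\int Q(B_r(x))\,Q(\mathrm dx)$. If the lemma fails, there are $\eta_0>0$ and
a sequence of instances with $r\to0$ and
\begin{equation}\label{eq:contra}
D(Q\|\mu)\le cL-\eta_0 .
\end{equation}
Along it, $L\to\infty$ and $c\ge\eta_0/L$. We may assume that $c$ converges.

\emph{Case 1: $\lim c<1$.} Let $\Gamma=\{x:Q(B_r(x))\ge L^{-2}\}$ and $s=Q(\Gamma)$. Markov's inequality and
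Fubini's theorem give
\[
\mu(\Gamma)\le L^2\sup_y\mu(B_r(y))\le CL^2e^{-L}.
\]
Splitting pairs of points according to whether both lie in $\Gamma$ gives $c\le s^2+2L^{-2}$. Thus
$s\ge(1-o(1))\sqrt c$, and in particular $s\ge1/L$ eventually. By data processing and the inequality
$(1-s)\log(1-s)\ge-s$,
\[
D(Q\|\mu)\ge s\Bigl(\log\frac s{\mu(\Gamma)}-1\Bigr)\ge s\bigl(L-O(\log L)\bigr)\ge(1-o(1))\sqrt c\,L .
\]
This eventually exceeds $cL$, contradicting \eqref{eq:contra}.

\emph{Case 2: $c\to1$.} Choose $p$ with $s:=Q(B_r(p))\ge c$, and let $Q'$ be $Q$ conditioned on $B_r(p)$. Then
$\delta_r(Q')\le(1-c)/c^2\to0$. Splitting the divergence between $B_r(p)$ and its complement gives
\[
D(Q\|\mu)\ge sD(Q'\|\mu)+s\log s+(1-s)\log(1-s)=sD(Q'\|\mu)-o(1).
\]
Let $\hat Q$ be $Q'$ written in the rescaled chart at $p$, and let $\upsilon$ be the uniform law on $2\B$. In
this chart, $\mu\le(1+o(1))\,2^de^{-L}\upsilon$ on $2\B$. Hence
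\[
D(Q'\|\mu)\ge L+D(\hat Q\|\upsilon)-d\log2-o(1).
\]
Every weak subsequential limit of $\hat Q$ is supported on a set of Euclidean diameter at most $2$. Such a set
has $\upsilon$-measure at most $2^{-d}$, so lower semicontinuity gives
$\liminf D(\hat Q\|\upsilon)\ge d\log2$. Therefore $D(Q\|\mu)\ge cL-o(1)$, again contradicting
\eqref{eq:contra}.
\end{proof}

\step{Step A: Converse}
Take $\mu=wV_g/\epsilon$ and $\Lambda=\ell/\epsilon$. Since $w\ge\ell f/\max f$, we have $D(P\|\mu)<\infty$ and
$\Lambda\le\max f$. For small $r$, uniformly in $\epsilon$, Lemma~\ref{lem:linear} and \eqref{eq:golden} give
\[
R(r,\epsilon)\ge-(1-\epsilon)\log(\Lambda\kappa_d\rho^d)-D(P\|\mu)-\eta(r).
\]
The function $f-w$ has integral $1-\epsilon$ and vanishes unless $w=\ell$. Hence
\[
-D(P\|\mu)=h(X)+\int w\log\frac w\epsilon\dd V_g+(1-\epsilon)\log\Lambda ,
\]
which yields the lower bound in \eqref{eq:eps}.

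\step{Step B: Achievability}
Given $X=x$, let $U$ be an erasure symbol with probability $w(x)/f(x)$. Otherwise let $U$ be uniform on
$B_\rho(x)$. An erasure has probability $\epsilon$. Every other posterior is absolutely continuous and supported
in a ball of radius $\rho$, so the failure probability is at most $\epsilon$.

Let $q=f-w=(f-\ell)_+$, and let $\gamma=\max\{|f(x)-f(y)|:d_g(x,y)\le\rho\}$, which tends to $0$. Then
$q(p)+\gamma\ge q(x)$ for $p\in B_\rho(x)$. Consider the measure with mass $\epsilon$ at the erasure symbol and
density $q+\gamma$ on $\M$. Its total mass is $1+\gamma V_g(\M)$. Using its normalization as $\nu$ in
\eqref{eq:golden} gives
\[
I(X;U)\le\int w\log\frac{w}{\epsilon f}\dd V_g
+\int q(x)\log\frac1{f(x)V_g(B_\rho(x))}\dd V_g(x)+\log\bigl(1+\gamma V_g(\M)\bigr).
\]
Since $V_g(B_\rho(x))=\kappa_d\rho^d(1+O(\rho^2))$, this is the right side of \eqref{eq:eps}, with an error that
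is uniform in $\epsilon$.

\end{document}
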